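# Superposition Coding for Two Nested Groupcast Messages: Exact Worst-Case Losses on the Combination Network and the DM Broadcast Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salman and Varanasi gave an inner bound for the discrete memoryless broadcast channel (DM BC) with two groupcast messages, based on rate-splitting, superposition coding and non-unique decoding. They asked whether it is the capacity region of every combination network, and conjectured that it is for nested messages and three common receivers. They also suggested that it makes pre-encoding and block-Markov coding unnecessary. We answer these questions for nested messages and find the exact worst-case losses.

Time sharing keeps the bound within a factor of two of capacity. For every fixed link alphabet, we construct combination networks, with a growing number of receivers, on which the loss tends to two. This holds for all message set expansions and all auxiliary random variables. For every link alphabet we also give a counterexample with three common receivers. Over general DM BCs with any number of receivers, the supremum of the gain over the bound is exactly $1+1/e$ for pre-encoding and exactly two for block-Markov coding. Our converses do not cover schemes with binning.

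## I. Introduction

We consider a broadcast channel with two nested messages. The *common* receivers want one message, and the *private* receivers want both. Our question is how much rate can be lost by using only rate-splitting and superposition coding.

With two receivers nothing is lost, as Körner and Marton showed [3]. For three receivers, Nair and El Gamal enlarged the superposition region by indirect decoding [4]. Nair and Yazdanpanah showed that superposition coding is sub-optimal on a noisy channel with one common receiver [5]. For private messages, Marton's region has recently been shown to be sub-optimal too [6]. These examples establish gaps but do not determine how large a gap can be.

On the noiseless combination network, the evidence has favored superposition coding. Saeedi Bidokhti, Prabhakaran and Diggavi [2] proved that a linear superposition scheme is optimal for two common receivers. They obtained the capacity region for three by adding either a pre-encoder or block-Markov coding. They also extended the block-Markov scheme to the DM BC, and left open whether it enlarges the earlier regions there.

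Salman and Varanasi [1] then gave a general inner bound for the DM BC. With suitable auxiliary random variables, it attains the rate pairs in both examples that had motivated the additional techniques of [2]. This led them to three proposals [1, Secs. VI and VIII]:

1. The bound may be tight on every combination network.
2. It is conjectured to be tight on those with three common receivers.
3. Block-Markov coding may never be needed, even on the DM BC.

Later work added binning to the framework [7] and obtained the capacity of combination networks for the diamond message set [8]. Two nested messages are known to be hard on general multi-hop networks [9], but that result does not evaluate the bound of [1].

### A. Main Contributions

The inner bound of [1] always contains one half of the capacity region. Theorem 1 shows that no larger fraction can be guaranteed, even on combination networks with binary links. On our networks, a linear code sends both messages at nearly their single-message capacities, while the inner bound gives little more than time sharing. The difficulty is that the converse must cover exponentially many auxiliary random variables with arbitrary alphabets.

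Theorem 2 disproves the conjecture for three common receivers. Theorems 3 and 4 measure the two techniques of [2] on the DM BC. Pre-encoding enlarges the region of [1] by a factor of at most $1+1/e$, and this constant is sharp. For block-Markov coding the sharp constant is two. The inclusion asked about in [2] is therefore strict for the rate-splitting and superposition region. The constants in Theorems 1, 3 and 4 are approached as the number of receivers grows.

Several of our tools are borrowed. Theorem 1 uses the pinning argument of [10], [11], a passage from pairwise to joint near-independence in the spirit of [12], and the Lovász extension [13]. The rounding in Theorem 3 resembles the comparison of routing with network coding in [14]. The layered example in Theorem 4 was suggested by the directed Steiner tree example of [15].

Section II defines the rate regions. Sections III, IV and V treat the combination network, pre-encoding and block-Markov coding, respectively, and Section VI concludes. The longer proofs are in the appendices.

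## II. System Model and Preliminaries

### A. System Model

The DM BC has input $X$, outputs $Y_1,\dots,Y_L$ at the common receivers, and outputs $Z_j$ at the private receivers. Every receiver wants a message of rate $R_0$. The private receivers also want a message of rate $R_1$. The capacity region is denoted by $\mathcal C$.

In a *combination network with $q$-ary links*, $X$ consists of one $q$-ary symbol $V_e$ for each link $e$, and each receiver observes a fixed set of links. Merging links that reach the same receivers gives the model of [1]. Logarithms are to base $q$ for these networks and to base 2 otherwise.

Let $\mathsf T$ be the family of nonempty subsets of $[1:L]$. An *up-set* is a nonempty subfamily of $\mathsf T$ that is closed under taking supersets. Unions and intersections of up-sets are up-sets. We write
$$\mathsf W_i=\{T\in\mathsf T:i\in T\},\qquad U_{\mathsf A}=(U_T:T\in\mathsf A),\qquad r(\mathsf A)=\sum_{T\in\mathsf A}r_T .$$

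### B. Three Rate Regions

Take independent finite random variables $(U_T:T\in\mathsf T)$, an input law $p(x|u_{\mathsf T})$, and real numbers $r_T$. Consider the following conditions, for all $i$, all $j$ and all up-sets $\mathsf A$:
$$R_0+r(\mathsf W_i)\le I(U_{\mathsf W_i};Y_i),\tag{1}$$
$$R_1\le r(\mathsf A)+I(X;Z_j|U_{\mathsf A}),\tag{2}$$
$$R_0+R_1\le I(X;Z_j).\tag{3}$$

**Definition 1.** Each region below is the closure of the set of nonnegative pairs $(R_0,R_1)$ for which (1)–(3) can be satisfied under the stated restriction.

- $\mathcal R_{\rm SC}$ (superposition coding): all $r_T\ge0$, and $r(\mathsf T)\le R_1$.
- $\mathcal R_{\rm PE}$ (pre-encoding): all $r_T\ge0$.
- $\mathcal R_{\rm BM}$ (block-Markov coding): $r(\mathsf A)\ge0$ for every up-set $\mathsf A$, and
$$r(\mathsf W_i)-r(\mathsf A)\le I(U_{\mathsf W_i};Y_i|U_{\mathsf A})\quad\text{for all } i\text{ and all up-sets }\mathsf A\subseteq\mathsf W_i.\tag{4}$$

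**Lemma 1.** *The closure of the union of the regions of [1, Theorem 3], over all message set expansions and coding distributions, equals $\mathcal R_{\rm SC}$.*

**Remark 1 (Pre-encoding).** The region $\mathcal R_{\rm PE}$ contains $\mathcal R_{\rm SC}$. It lets the purely private split rate $R_1-r(\mathsf T)$ be negative, as [2, Theorem 1] does for combination networks.

To achieve it, take independent random hashes of the private message, of rates $r_T$. Index the codewords of $U_T$ by the common message and the hashes of all $T'\supseteq T$, and superpose one input codeword for each message pair. At blocklength $N$, common receiver $i$ faces at most $2^{N(R_0+r(\mathsf W_i))}$ codeword tuples. A wrong private message shares the transmitted indices on an up-set $\mathsf A$ with probability $2^{-Nr(\mathsf A)}$. The packing lemma then gives (1)–(3).

**Remark 2 (Block-Markov coding).** We use $\mathcal R_{\rm BM}$ as the description, in the present notation, of the scheme of [2, Sec. VII]. A negative $r_T$ stands for a virtual link of rate $-r_T$ to the private receivers and the common receivers in $T$. Its content is carried in the next block by sub-messages indexed by supersets of $T$, which the conditions $r(\mathsf A)\ge0$ make possible. Backward decoding requires the common receivers to decode their sub-messages uniquely, which gives (4).

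Every pair in $\mathcal C$, $\mathcal R_{\rm PE}$ or $\mathcal R_{\rm BM}$ satisfies (3) and $R_0\le\min_iI(X;Y_i)$ for some $p(x)$. Set $r=0$. Let $U_{[1:L]}$ equal $X$ with probability $1/2$ and an erasure otherwise, and let the other $U_T$ be constant. This choice shows that
$$\mathcal C\cup\mathcal R_{\rm PE}\cup\mathcal R_{\rm BM}\subseteq2\,\mathcal R_{\rm SC}.\tag{5}$$

### C. Two Information Inequalities

Below, $\mathbb E$ averages information quantities over a random choice of *indices*. This choice is always independent of the random variables being indexed.

**Lemma 2.** *Let the $U_T$ be independent, let $W$ be a finite random variable, and fix $\mathsf C\subseteq\mathsf T$. Let $\mathsf A$ be a random subfamily of $\mathsf T$, and put $\nu_T=\Pr(T\in\mathsf A)$. Then*
$$\mathbb E\,I(W;U_{\mathsf A}|U_{\mathsf C})\le\int_0^1I(W;U_{\{T:\nu_T>u\}}|U_{\mathsf C})\,du\le H(W)\max_{T\notin\mathsf C}\nu_T .$$

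**Lemma 3.** *For all $q$, $n$ and $\eta>0$ there is a constant $C$ with the following property. For any $m$, any $q$-ary $V_1,\dots,V_m$, any $F$ with at most $q^n$ values, and any finite $W$,*
$$\frac1m\sum_xI(V_x;F|W)\le\eta+\frac C{m^2}\sum_{x,y}I(V_x;V_y|W).$$

Lemmas 1–3 are proved in Appendix A.

## III. The Combination Network

### A. The worst-case loss is a factor of two

**Theorem 1.** *For every $q\ge2$ and $\epsilon\in(0,1)$ there are a combination network with $q$-ary links and integers $n,k$ such that $((1-\epsilon)n,\,k)\in\mathcal C$, while every pair in $\mathcal R_{\rm PE}$, and hence every pair in $\mathcal R_{\rm SC}$, satisfies*
$$\frac{R_0}n+\frac{R_1}k\le1+\epsilon.\tag{6}$$
*In particular, the constant in $\mathcal C\subseteq2\mathcal R_{\rm SC}$ is optimal for combination networks over any fixed link alphabet.*

*Proof.* Let $n=\lceil2/\epsilon\rceil$, let $m\ge n$ be a power of two, and let $k=d+1$. The values of $m$ and $d$ are chosen in Appendix B. Regard the field $\mathbb F=GF(m^d)$ as a $d$-dimensional affine space over $GF(m)$. The network is as follows.

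- There is one link for each point $x\in\mathbb F$, and there are $n-2$ extra links.
- Each set $G$ of $n$ collinear points is a common receiver, which observes $V_G$.
- Each affine basis $B$, a set of $k$ points, is a private receiver. It observes $V_B$ and the extra links.

We code over $\mathbb F$. Long blocks of $q$-ary symbols carry symbols of $\mathbb F$ with vanishing loss of rate. The common message is $(a_2,\dots,a_{n-1})\in\mathbb F^{n-2}$. The private message is a $GF(m)$-affine map $w:\mathbb F\to\mathbb F$, of which there are $|\mathbb F|^k$. The extra links carry the common message, and link $x$ carries
$$w(x)+a_2x^2+\dots+a_{n-1}x^{n-1}.$$

Let $w_0$ be the linear part of $w$. On the line through $x_0$ with direction $v$,
$$w(x)=w(x_0)+(x-x_0)\,w_0(v)/v .$$
The symbols on a line are therefore the values of a polynomial over $\mathbb F$ of degree less than $n$, whose top coefficients are $a_2,\dots,a_{n-1}$. Each common receiver finds these by interpolation. Each private receiver subtracts the common part and learns $w$ on an affine basis. Hence $(n-2,k)\in\mathcal C$.

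Inequality (6) is proved in Appendix B, along the following lines. We condition on a few links and on auxiliaries of bounded total rate, after which two random links are nearly independent. Because the alphabet is fixed, $n$ links then reveal almost nothing about a typical link on their line. The common message must therefore be paid for separately on each link, which is the cost of time sharing. ∎

**Remark 3 (Two consequences).** At the common rate $(1-\epsilon)n$, the inner bound gives at most a fraction $2\epsilon$ of the achievable private rate. Also, for any fixed $N$, the choice $q=2^N$ gives a binary network on which the $N$-letter version of the inner bound obeys (6).

### B. Three common receivers

**Theorem 2.** *For every $q\ge2$ there is a combination network with $q$-ary links and three common receivers for which $\mathcal R_{\rm SC}\ne\mathcal C$.*

*Proof.* Take three disjoint groups $G_1,G_2,G_3$, each of $n=3\binom{q+1}2+1$ links. Common receiver $i$ observes $G_i$. For all $i\ne j$ and every four-element set $D\subset G_j$, one private receiver observes $G_i\cup D$.

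Over a large field, send on each group $n$ values of a polynomial of degree less than $n$. Its top $n-4$ coefficients are the common message. Its four lowest coefficients are $w_1$, $w_2$ and $w_1+w_2$ in the three groups, where $(w_1,w_2)$ is the private message. Interpolation shows that $(n-4,8)\in\mathcal C$.

For the converse, let $V$ be any random vector of $n$ $q$-ary symbols. Put $\Delta=\mathbb E_DH(V|V_D)$, where $D$ is a uniform four-element set of positions. If $\Delta=0$, two vectors in the support of $V$ agree in at most three positions. Among any $q+1$ vectors, some two agree at each position. Since $n>3\binom{q+1}2$, the support then has at most $q$ elements, so $H(V)\le1$.

Thus $\Delta$ has a positive minimum on the compact set of laws with $H(V)\ge7/6$. It follows that, for a constant $C$ and all laws,
$$H(V)\le7/6+C\Delta.\tag{7}$$
By averaging, (7) also holds under conditioning.

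Now take a choice admissible for $\mathcal R_{\rm SC}$, and put
$$\rho_i=r(\mathsf W_i),\quad\sigma_{ij}=r(\mathsf W_i\cap\mathsf W_j),\quad h_i=H(V_{G_i}|U_{\mathsf W_i}),\quad\Delta_i=\mathbb E_DH(V_{G_i}|V_D,U_{\mathsf W_i}).$$
Condition (1) gives $\rho_i+h_i\le n-R_0$. Condition (2) with $\mathsf A=\mathsf W_i\cup\mathsf W_j$, averaged over $D$, gives
$$R_1\le\rho_i+\rho_j-\sigma_{ij}+h_i+h_j-\Delta_j.\tag{8}$$
Hence $\sigma_{ij}$ and $\Delta_j$ are at most $s=2(n-R_0)-R_1$. Using (7) for the second bound, we obtain
$$\sum_i\rho_i\le r(\mathsf T)+\sum_{i<j}\sigma_{ij}\le R_1+3s,\qquad\sum_ih_i\le\frac72+3Cs .$$
Summing (8) over the three pairs gives $3R_1\le2\sum_i(\rho_i+h_i)$, and so
$$R_1\le7+6(1+C)s .$$
This linear inequality passes to the closure. The pair $(n-4,8)$ has $s=0$ and violates it. ∎

## IV. How Much Can Pre-Encoding Gain?

**Theorem 3.** *For every DM BC, $\mathcal R_{\rm PE}\subseteq(1+1/e)\,\mathcal R_{\rm SC}$. No smaller constant works for all DM BCs.*

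*Proof.* Let (1)–(3) hold with $r\ge0$. If $R_1=0$ we may take $r=0$, so assume $R_1>0$. Select each $T\in\mathsf T$ independently with probability $\min(1,r_T/R_1)$, and let $T^*$ be the union of the selected sets. Put $r'_T=R_1\Pr(T^*=T)$ for $T\in\mathsf T$. Then $r'(\mathsf T)\le R_1$, and the union bound gives $r'(\mathsf W_i)\le r(\mathsf W_i)$.

If any member of an up-set $\mathsf A$ is selected, then $T^*\in\mathsf A$. Since $e^{-a}\le(1-a)^++1/e$ for $a\ge0$, conditions (2) and (3) give
$$R_1-r'(\mathsf A)\le R_1e^{-r(\mathsf A)/R_1}\le I(X;Z_j|U_{\mathsf A})+\tfrac1eI(X;Z_j).\tag{9}$$

Append to $U_{[1:L]}$ an independent coin that shows heads with probability $\theta=e/(e+1)$. On heads, generate $X$ as before. On tails, draw $X$ from its marginal law, independently of $U_{\mathsf T}$.

The right side of (1) keeps at least a fraction $\theta$ of its value, and that of (3) is unchanged. Since $1-\theta=\theta/e$, the mutual information in (2) becomes $\theta$ times the right side of (9). The split rates $\theta r'$ therefore show that $\theta(R_0,R_1)\in\mathcal R_{\rm SC}$.

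For sharpness, let $X=(V_1,\dots,V_L)$ consist of bits, and let $Y_i=V_i$. For each $k$-element set $B\subseteq[1:L]$, one private receiver observes $V_B$ with probability $\delta\ge1/k$, and an erasure otherwise.

Choose $U_{\{i\}}=V_i$ uniform and $r_{\{i\}}=\delta$, with all other auxiliaries and split rates trivial. Each $i\in B$ contributes $\delta$ to one of the two terms on the right of (2). Hence $(1-\delta,\delta k-1)\in\mathcal R_{\rm PE}$.

Now take any choice admissible for $\mathcal R_{\rm SC}$, and put $r_\emptyset=R_1-r(\mathsf T)\ge0$. Apply (2) with $\mathsf A=\bigcup_{i\in B}\mathsf W_i$, and then (1):
$$\sum_{T:\,T\cap B=\emptyset}r_T\le\delta\sum_{i\in B}H(V_i|U_{\mathsf W_i})\le\delta\sum_{i\in B}\big(1-R_0-r(\mathsf W_i)\big).$$
Averaging over $B$ gives
$$R_0+\frac\gamma kR_1\le1,\qquad\text{where }\ \gamma=\min_{0\le s\le L}\left\{\frac{ks}L+\frac{\binom{L-s}k}{\delta\binom Lk}\right\}.\tag{10}$$
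As $L\to\infty$,
$$\gamma\to\min_{0\le a\le1}\{ka+(1-a)^k/\delta\}=k-(k-1)\delta^{1/(k-1)},$$
and this tends to $1+\ln(1/\delta)$ as $k\to\infty$. At the pair $(1-\delta,\delta k-1)$, the left side of (10) therefore tends to $1+\delta\ln(1/\delta)$. For $\delta=1/e$ this equals $1+1/e$. ∎

**Example 1.** Take $L=3$, $k=2$ and $\delta=3/4$. This is the six-receiver network of [2, Example 2], revisited in [1], with erasures added at the private receivers. Inequality (10) reads $R_0+\frac59R_1\le1$. The choice $U_{\{i\}}=V_i$, $r_{\{i\}}=1/2$ places $(1/2,1)$ in both $\mathcal R_{\rm PE}$ and $\mathcal R_{\rm BM}$, and this pair violates (10).

## V. Is Block-Markov Coding Needed?

**Theorem 4.** *For every $\epsilon\in(0,1/2)$ there are a DM BC and a number $\Gamma>0$ such that $(1-\epsilon)(1,\Gamma)\in\mathcal R_{\rm BM}$, while every pair in $\mathcal R_{\rm PE}$, and hence every pair in $\mathcal R_{\rm SC}$, satisfies*
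$$R_0+R_1/\Gamma\le1+3\epsilon.\tag{11}$$
*In particular, the constant in $\mathcal R_{\rm BM}\subseteq2\mathcal R_{\rm SC}$ is optimal.*

*Proof.* Let $J=\lceil1/\epsilon\rceil$, and let $D\ge\epsilon^{-2}$ be a large integer. Put
$$N=D^{2J},\qquad n=DN,\qquad c_j=D^{J+j},\qquad\delta=\epsilon/N,\qquad\Gamma=\delta n=\epsilon D .$$

*The channel.* Arrange $D^{J-1}$ coordinates as the leaves of a complete $D$-ary tree. For each $j\in[1:J]$, the tree divides them into $D^{J-j}$ *blocks of level $j$*, each of size $D^{j-1}$. A *point* $x$ assigns a value in $[1:n]$ to every coordinate. The input consists of one bit $V_x$ for each point.

For each block $b$ of level $j$, fix a partition of the strings $[1:n]^b$ into $c_j$ classes of equal size. The receivers are as follows.

- A common receiver of *type $j$* is specified by choosing one string from every class of every level-$j$ block, which makes $N$ strings in all. There is one receiver for each such choice. We identify it with the set $G$ of points obtained by concatenating chosen strings, one per block. In each channel use it observes $(x,V_x)$ for a uniform $x\in G$.
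- Each axis-parallel line $B$, a set of $n$ points, is a private receiver. It observes $V_B$ with probability $\delta$, and an erasure otherwise.

*The auxiliaries.* A *node of level $j$* is a level-$j$ block together with a string on it. The points are the nodes of level $J$. The *children* of a node are its restrictions to the blocks one level lower.

For a node $v$ of level $j$, let $T_v$ be the set of common receivers of type at most $j$ that contain a point extending $v$. Let $S_v\subseteq T_v$ consist of those of type less than $j$. Then $S_v\subseteq T_{v'}$ for every child $v'$ of $v$, and $S_v$ is empty at level 1.

Take the $V_x$ independent and uniform, and for $T\in\mathsf T$ set
$$U_T=(V_x:T_x=T),\qquad r_T=\delta\,|\{v:T_v=T\}|-\delta\,|\{v:S_v=T\}| .$$
Call $v$ a *frontier node* of an up-set $\mathsf A$ if $T_v\in\mathsf A$ and $S_v\notin\mathsf A$. Then $r(\mathsf A)$ is $\delta$ times the number of frontier nodes, so $r(\mathsf A)\ge0$. We also have the following property.

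> (∗) If $T_v\in\mathsf A$ and $v$ is not a frontier node, then $v$ has level at least 2, and $T_{v'}\in\mathsf A$ for every child $v'$ of $v$.

*Conditions (1)–(3).* The frontier nodes of $\mathsf W_G$ are the $N$ strings chosen by $G$. Thus (1) reads $R_0+\epsilon\le1$.

Consider a line $B$ in direction $s$. From each $x\in B$, descend to level 1 through the blocks that contain $s$. These $n$ chains of nodes are disjoint. If $T_x\in\mathsf A$, the chain of $x$ contains a frontier node, by (∗). If $T_x\notin\mathsf A$, then $x$ contributes $\delta$ to the mutual information in (2). The right side of (2) is therefore at least $\Gamma$. Condition (3) holds because $\epsilon\Gamma\ge1$.

*Condition (4).* Let $G$ have type $j$, and let $\mathsf A\subseteq\mathsf W_G$ be an up-set. A chosen string $v$ of $G$ is a frontier node of $\mathsf A$ exactly when $T_v\in\mathsf A$. Suppose that $w$ chosen strings have $T_v\notin\mathsf A$, and that $f$ frontier nodes lie above level $j$. The left side of (4) is then $\delta(w-f)$. The right side is the fraction $p$ of points $x\in G$ with $T_x\notin\mathsf A$.

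For each of these $w$ strings $v$, draw a uniform point $x\in G$ that extends $v$. By (∗), either $T_x\notin\mathsf A$, or the chain from $x$ down to $v$ meets a frontier node above level $j$. The probabilities of the first event sum to at most $Np$. A node made of $a\ge2$ strings of level $j$ lies on at most $a\,c_j^{1-a}\le1$ chains in expectation. Hence $w\le Np+f$, and (4) follows because $\delta N\le1$.

Inequality (11) is proved in Appendix C. ∎

## VI. Conclusion

For nested messages, the inner bound of [1] loses a factor of exactly two in the worst case, already on binary combination networks. It can miss capacity with only three common receivers. On the DM BC, the largest gains over it from pre-encoding and block-Markov coding are $1+1/e$ and two.

Our extremal examples have many receivers, and those of Theorems 3 and 4 are noisy. We have not determined the worst-case losses for a given number of receivers, or the largest block-Markov gain on noiseless combination networks. Our converses also do not address inner bounds with binning, such as that of [7].

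## Appendix A: Proofs of Lemmas 1–3

*Lemma 1.* We first state [1, Theorem 3]. The expansion $\mathsf F$ is a family of sets of receivers that contains the two message groups. Let $\mathsf F_i$ be the subfamily of sets that contain receiver $i$. The split rates $\rho_S\ge0$ sum to $R_1$, and vanish unless $S$ contains every private receiver. Each $U_S$ is generated conditionally on a time-sharing variable $Q$ and on the $U_{S'}$ with $S'\supsetneq S$. The input $X$ is a function of all these variables. The conditions are
$$R_0+\rho(\mathsf F_i)\le I(U_{\mathsf F_i};Y_i|Q),\qquad R_0+R_1\le I(U_{\mathsf F_j};Z_j|Q),$$
$$\rho(\mathsf B)\le I(U_{\mathsf B};Z_j|U_{\mathsf F_j\setminus\mathsf B},Q),$$
where $\mathsf B$ ranges over the down-sets of $\mathsf F_j$ that omit the set of all receivers.

Let $\mathsf F$ consist of the sets that contain all private receivers, with independent auxiliaries and constant $Q$. This gives $\mathcal R_{\rm SC}$, with the lowest auxiliary supplying the randomness in $p(x|u_{\mathsf T})$.

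Conversely, use functional representation to write each $U_S$ as a function of $Q$, the auxiliaries above it, and an independent finite seed $N_S$. For an upward closed $\mathsf A\subseteq\mathsf F$, the pair $(U_{\mathsf A},Q)$ is a function of $(N_{\mathsf A},Q)$, and $X$ is independent of $N_{\mathsf A}$ given $(U_{\mathsf A},Q)$. Replacing $U$ by $N$ therefore changes none of the mutual informations above.

Let $\pi(S)$ be the set of common receivers in $S$. For $T\in\mathsf T$, put $U'_T=(N_S:\pi(S)=T)$ and $r_T=\rho(\pi^{-1}(T))$. Append $Q$ to $U'_{[1:L]}$. Conditions (1) and (3) follow at once.

For an up-set $\mathsf A$, put $\mathsf A'=\pi^{-1}(\mathsf A)$ and $\mathsf B=\mathsf F_j\setminus\mathsf A'$. By independence of the seeds,
$$R_1-r(\mathsf A)=\rho(\mathsf B)\le I(N_{\mathsf B};Z_j|N_{\mathsf F_j\cap\mathsf A'},Q)\le I(N_{\mathsf B};Z_j|N_{\mathsf A'},Q)\le I(X;Z_j|U'_{\mathsf A}),$$
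which is (2). ∎

*Lemma 2.* List the indices outside $\mathsf C$ in order of decreasing $\nu_T$. Let $a_T$ be the mutual information between $W$ and $U_T$, given $U_{\mathsf C}$ and the earlier variables. By the chain rule and independence,
$$I(W;U_{\mathsf A}|U_{\mathsf C})\le\sum_{T\in\mathsf A\setminus\mathsf C}a_T,$$
with equality when $\mathsf A\setminus\mathsf C$ is an initial segment. The expectation is thus at most $\sum_T\nu_Ta_T$, and this sum equals the integral. Finally, $\sum_Ta_T\le H(W)$. ∎

*Lemma 3.* By averaging, we may assume that $W$ is constant. Put $\kappa=m^{-2}\sum_{x,y}I(V_x;V_y)$. Fix values $v$ and $f$, and let $\xi_x=1\{V_x=v\}$ and $\zeta=1\{F=f\}$.

By the inequalities of Pinsker and Jensen, every signed average $m^{-1}\sum_x\pm\xi_x$ has variance at most $(\kappa\ln q)^{1/2}$. Choose the signs of $\operatorname{Cov}(\xi_x,\zeta)$ and apply the Cauchy–Schwarz inequality:
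$$\frac1m\sum_x|\operatorname{Cov}(\xi_x,\zeta)|\le(\kappa\ln q)^{1/4}.$$
The average $\ell_1$ distance between $p_{V_xF}$ and $p_{V_x}p_F$ is therefore at most $q^{n+1}(\kappa\ln q)^{1/4}$.

Entropy is bounded and uniformly continuous on an alphabet of size $q^{n+1}$. So there is $\kappa_0>0$, depending only on $q$, $n$ and $\eta$, such that the left side of the lemma is at most $\eta$ whenever $\kappa\le\kappa_0$. That side never exceeds 1, so $C=1/\kappa_0$ works. ∎

## Appendix B: Proof of the Converse for Theorem 1

Put $\eta=\epsilon/5$, and take $C$ from Lemma 3. Choose an integer $t\ge3$ with $19C/t\le\eta$ and $3t^{-3}\le\eta$, and put $\tau=t^{-4}$. Choose a power of two $m\ge\max(t,n/\eta)$. The dimension $d$ is chosen last.

Assume that (1) and (2) hold with $r\ge0$, and put $\beta=1-R_0/n\in[0,1]$. For a set $S$ of points, define
$$\psi(S)=\min_{\text{up-sets }\mathsf A}\big\{r(\mathsf A)+H(V_S|U_{\mathsf A})\big\}.$$
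This function is nonnegative and nondecreasing. Conditions (1) and (2) give
$$\psi(G)\le n\beta,\qquad R_1\le\psi(B)+n\tag{12}$$
for every common receiver $G$ and private receiver $B$.

### Step 1: One up-set for each line

We claim that each line $\ell$ has an up-set $\mathsf A_\ell$ and a subset $S_\ell$ of fewer than $n$ points such that
$$r(\mathsf A_\ell)+\sum_{x\in\ell}H(V_x|V_{S_\ell},U_{\mathsf A_\ell})\le n+m\beta.\tag{13}$$

Starting from the empty set, add points of $\ell$ as long as some point increases $\psi$ by more than $\beta$. By (12), this stops at a set $S=S_\ell$ with $|S|<n$ and $\psi(S)\le n$. Put
$$g(\mathsf A)=r(\mathsf A)+H(V_S|U_{\mathsf A})-\psi(S).$$
The function $g$ is submodular, because the $U_T$ are independent. It is nonnegative on up-sets, and hence subadditive on them.

For each $x\in\ell$, let $\mathsf A^x$ attain $\psi(S\cup\{x\})$. Then
$$g(\mathsf A^x)+H(V_x|V_S,U_{\mathsf A^x})=\psi(S\cup\{x\})-\psi(S)\le\beta .$$
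The union $\mathsf A_\ell=\bigcup_x\mathsf A^x$ satisfies $r(\mathsf A_\ell)\le n+\sum_xg(\mathsf A^x)$. Summing over $x$ proves (13). In particular, $r(\mathsf A_\ell)\le2m$.

### Step 2: Heavy indices

Let $\ell$ be a uniform line and $x$ a uniform point on it. Put
$$\mu_T=\Pr(T\in\mathsf A_\ell),\qquad\mu_T(x)=\Pr(T\in\mathsf A_\ell\,|\,x).$$
Both are nondecreasing in $T$, so the following families are up-sets:
$$\mathsf H_*=\{T:\mu_T>\tau^2/m\},\qquad\mathsf H_x=\mathsf H_*\cup\{T:\mu_T(x)>\tau\}.$$
The sums $\sum_Tr_T\mu_T$ and $\sum_Tr_T\mu_T(x)$ are at most $2m$. Hence $r(\mathsf H_x)\le4m^2/\tau^2$ for every $x$.

For $T\notin\mathsf H_*$, let $P_T=\{x:T\in\mathsf H_x\}$. By Markov's inequality, $P_T$ has density at most $\tau/m$. The lines through a point partition the other points. So, for every $x$, the union bound gives
$$\Pr(\ell\setminus\{x\}\text{ meets }P_T\,|\,x)\le\tau,\qquad\Pr(\ell\text{ meets }P_T)\le\tau.\tag{14}$$

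Define two enlargements of $\mathsf A_\ell$:
$$\mathsf A_\ell^+=\mathsf A_\ell\cup\bigcup_{x,y\in\ell,\ x\ne y}(\mathsf H_x\cap\mathsf H_y),\qquad\hat{\mathsf A}_\ell=\mathsf A_\ell\cup\bigcup_{x\in\ell}\mathsf H_x .$$
By (14),
$$\Pr(T\in\hat{\mathsf A}_\ell\,|\,x)\le2\tau\ \text{ if }T\notin\mathsf H_x,\qquad\Pr(T\in\hat{\mathsf A}_\ell)\le2\tau\ \text{ if }T\notin\mathsf H_*.\tag{15}$$

### Step 3: Pinning

Let $x,z_1,\dots,z_t$ be independent uniform points, and write $O_z=(V_z,U_{\mathsf H_z})$. By the chain rule,
$$\sum_{s=1}^t\mathbb E\,I(V_x;O_{z_s}|U_{\mathsf H_x},O_{z_1},\dots,O_{z_{s-1}})\le1 .$$
Fix $s$ and $z_1,\dots,z_{s-1}$ for which the corresponding term is at most $1/t$. Put
$$\Pi=(V_{z_1},\dots,V_{z_{s-1}}),\qquad\mathsf K=\mathsf H_*\cup\mathsf H_{z_1}\cup\dots\cup\mathsf H_{z_{s-1}}.$$
Then $H(\Pi)\le t-1$ and $r(\mathsf K)\le4tm^2/\tau^2$.

*From here on, every displayed entropy and mutual information is also conditioned on $U_{\mathsf K}$.* For independent uniform points $x$ and $y$, we have shown that
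$$\mathbb E\,I(V_x;V_y,U_{\mathsf H_y}|U_{\mathsf H_x},\Pi)\le1/t.\tag{16}$$

### Step 4: Pairs on a line are nearly independent

Let $x,y$ be independent uniform points, and let $\ell$ be the line through them. If $x=y$, take a uniform line through that point. Lemma 2 and (15) give
$$\mathbb E\,I(V_y,\Pi;U_{\hat{\mathsf A}_\ell}|U_{\mathsf H_y})\le2\tau t\le1/t.\tag{17}$$
We also need a version for two points:
$$\mathbb E\,I(V_x,V_y,\Pi;U_{\hat{\mathsf A}_\ell}|U_{\mathsf H_x\cup\mathsf H_y})\le7/t.\tag{18}$$

To prove (18), draw independent uniform points $x_1,\dots,x_t$, and join each pair by a line $\ell_{ab}$ as above. Let $\mathsf C$ consist of the indices that belong to $\hat{\mathsf A}_{\ell_{ab}}$ for at least two pairs $a<b$. Since $t\ge3$, it contains every $\mathsf H_{x_a}$. For the pair $(x_a,x_b)$, the mutual information in (18) is therefore at most
$$I(V_{x_a},V_{x_b},\Pi;U_{\mathsf C}|U_{\mathsf H_{x_a}\cup\mathsf H_{x_b}})+I(V_{x_1},\dots,V_{x_t},\Pi;U_{\hat{\mathsf A}_{\ell_{ab}}}|U_{\mathsf C}).$$

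For the first term, fix $x_a$, $x_b$ and $\ell_{ab}$. Each other line is uniform among all lines, among those through $x_a$, or among those through $x_b$. By (15), an index outside $\mathsf H_{x_a}\cup\mathsf H_{x_b}$ lies in $\mathsf C$ with probability at most $t(t-1)\tau$. By Lemma 2, the first term has mean at most $(t+1)t(t-1)\tau\le1/t$.

For the second term, fix the whole configuration and choose the pair at random. An index outside $\mathsf C$ occurs for at most one pair. By Lemma 2, this term has mean at most $2t/\binom t2\le6/t$. This proves (18).

Now let $x\ne y$, and drop the subscript $\ell$. We have
$$I(V_x;V_y|U_{\mathsf A^+},\Pi)\le I(U_{\mathsf H_x};V_y|U_{\mathsf A^+},\Pi)+I(V_x;V_y|U_{\mathsf A^+\cup\mathsf H_x},\Pi).$$
The family $\mathsf H_x\setminus\mathsf A^+$ is disjoint from $\mathsf H_y$. By independence of the $U_T$, the first term on the right is at most
$$I(U_{\mathsf H_x\setminus\mathsf A^+};V_y,\Pi|U_{\mathsf A^+\cup\mathsf H_y})\le I(V_y,\Pi;U_{\hat{\mathsf A}}|U_{\mathsf H_y}).$$
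The second term is at most $I(V_x;V_y,U_{\hat{\mathsf A}}|U_{\mathsf H_x},\Pi)$. By the chain rule, this is at most the sum of the mutual informations in (16) and (18).

The bounds (16)–(18) add up to $9/t$. Conditioning on $x\ne y$ at most doubles this, and the diagonal pairs within a line add at most $1/m\le1/t$. Hence
$$\mathbb E_\ell\,\frac1{m^2}\sum_{x,y\in\ell}I(V_x;V_y|U_{\mathsf A_\ell^+},\Pi)\le19/t .$$
Apply Lemma 3 on each line with $F=V_{S_\ell}$. This gives $\mathbb E\,I(V_x;V_{S_\ell}|U_{\mathsf A_\ell^+},\Pi)\le2\eta$. Combining this with (13) and $n/m\le\eta$, we obtain
$$\frac1m\mathbb E\,r(\mathsf A_\ell)+\mathbb E\,H(V_x|U_{\mathsf A_\ell^+},\Pi)\le\beta+3\eta.\tag{19}$$

### Step 5: From lines to points

Let $u$ be uniform on $[\tau,1+\tau]$ and independent of $x$. Define the up-set
$$\mathsf D_{x,u}=\mathsf K\cup\{T:\mu_T(x)>u\}.$$
For $T\notin\mathsf K$ and $x\in P_T$, inequality (14) gives
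$$\mu_T(x)-\tau\le\Pr(T\in\mathsf A_\ell,\ \ell\cap P_T=\{x\}\,|\,x).$$
Given $\ell$, at most one of its $m$ points $x$ can satisfy $\ell\cap P_T=\{x\}$. So for $T\notin\mathsf K$,
$$\Pr(T\in\mathsf D_{x,u})=\mathbb E\,(\mu_T(x)-\tau)^+\le\mu_T/m\le\tau.\tag{20}$$
In particular, $\mathbb E\,r(\mathsf D_{x,u}\setminus\mathsf K)\le\mathbb E\,r(\mathsf A_\ell)/m$.

Next, (14) gives $\Pr(T\in\mathsf A_\ell^+|x)\le\mu_T(x)+\tau$ for $T\notin\mathsf K$. For each $x$, apply the first inequality of Lemma 2 with $W=(V_x,\Pi)$. Thresholds below $2\tau$ contribute at most $2\tau t$. At a threshold $u+\tau\ge2\tau$, the level set lies in $\mathsf D_{x,u}$. Thus
$$\mathbb E\,I(V_x,\Pi;U_{\mathsf A_\ell^+})\le2\tau t+\mathbb E\,I(V_x,\Pi;U_{\mathsf D_{x,u}}).$$
By (20) and Lemma 2, $\mathbb E\,I(\Pi;U_{\mathsf D_{x,u}})\le\tau t$. The chain rule now gives
$$\mathbb E\,H(V_x|U_{\mathsf D_{x,u}},\Pi)\le\mathbb E\,H(V_x|U_{\mathsf A_\ell^+},\Pi)+3\tau t .$$
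Since $3\tau t\le\eta$, inequality (19) yields
$$\mathbb E\big[r(\mathsf D_{x,u}\setminus\mathsf K)+H(V_x|U_{\mathsf D_{x,u}},\Pi)\big]\le\beta+4\eta.\tag{21}$$

Finally, bound $\psi(B)$ by using the up-set $\bigcup_{x\in B}\mathsf D_{x,u}$:
$$\psi(B)\le r(\mathsf K)+t+\sum_{x\in B}\big[r(\mathsf D_{x,u}\setminus\mathsf K)+H(V_x|U_{\mathsf D_{x,u}},\Pi)\big].$$
Every point lies in the same number of affine bases. Averaging over $B$ and $u$, and using (12) and (21), gives
$$R_1\le n+t+4tm^2/\tau^2+k(\beta+4\eta).$$
The first three terms do not depend on $d$. Choose $d$ so large that their sum is at most $\eta k$. Then $R_1/k\le\beta+5\eta$, which is (6). ∎

## Appendix C: Proof of the Converse for Theorem 4

Assume that (1) and (2) hold with $r\ge0$. Let $G$ be a uniform receiver of type $j$ and $x$ a uniform point of $G$. Then $x$ is uniform over all points. Put
$$\mu_T^j=\Pr(G\in T),\qquad\mu_T^j(x)=\Pr(G\in T\,|\,x).$$
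Averaging (1) over the receivers of type $j$ gives
$$\sum_Tr_T\mu_T^j\le1,\qquad\mathbb E\,H(V_x|U_{\mathsf W_G})\le1-R_0.\tag{22}$$

Let $\mathsf A_x$ be the up-set of those $T$ for which $\mu_T^j(x)>\epsilon$ for at least two types $j$. Given $x$, choose a uniform type and then a uniform receiver $G\ni x$ of that type. An index outside $\mathsf A_x$ lies in $\mathsf W_G$ with probability at most $\epsilon+1/J\le2\epsilon$. Lemma 2 and (22) give
$$\mathbb E\,H(V_x|U_{\mathsf A_x})\le1-R_0+2\epsilon.\tag{23}$$
It remains to bound the mean of $r(\bigcup_{x\in B}\mathsf A_x)$ for a uniform line $B$.

Fix $T$ and $j$. The indicator $1\{G\in T\}$ is a function of the $N$ independent strings chosen by $G$. Its Efron–Stein decomposition [16] has one orthogonal component for each subset of these strings. The conditional expectation given some of the strings is the sum of the components indexed by their subsets.

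Conditioning on $x\in G$ fixes one string in each level-$j$ block. Therefore
$$\mu_T^j(x)=\sum_If_I(x),$$
where $I$ ranges over the sets of level-$j$ blocks, and $f_I(x)$ is the component indexed by the strings that $x$ fixes in the blocks of $I$. The function $f_I$ depends only on those blocks.

For uniform $x$, the $f_I$ are orthogonal, as one sees by conditioning on the classes of the strings of $x$. Moreover, $\mathbb Ef_I^2$ is the average of the squared norms of $c_j^{|I|}$ distinct components. Hence
$$\sum_Ic_j^{|I|}\,\mathbb Ef_I^2\le\mu_T^j.\tag{24}$$

Now fix two types $j<j'$. Put $\mu=\mu_T^j+\mu_T^{j'}\le2$ and $\lambda=9/\epsilon^2$. Let $b$ be the level-$j$ block that contains the direction of $B$. Write
$$\mu_T^j(x)=g(x)+f_{\{b\}}(x)+h(x),$$
where $g$ collects the terms with $b\notin I$, and $h$ those with $b\in I$ and $|I|\ge2$.

The function $g$ is constant along $B$. By (24) and Markov's inequality for $g^2$, it exceeds $\epsilon/3$ there with probability at most $\lambda\mu$. Similarly, $h$ exceeds $\epsilon/3$ somewhere on $B$ with probability at most $n\lambda\mu/c_1^2\le\lambda\mu$. The same two bounds hold for type $j'$.

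For each level-$j$ block $b$, let $E_b=\{x:f_{\{b\}}(x)>\epsilon/3\}$. Define $E'_{b'}$ in the same way for type $j'$, and let $b^\uparrow$ be the level-$j'$ block that contains $b$. Suppose that none of the four exceptional events above occurs. Then a point of $B$ at which both $\mu_T^j(x)$ and $\mu_T^{j'}(x)$ exceed $\epsilon$ must lie in $E_b\cap E'_{b^\uparrow}$.

The events $E_b$ are independent for uniform $x$. Applying $a\le1+a(a-1)$ to the number $a$ of these events that occur within each level-$j'$ block, and then (24), we get
$$\sum_b\Pr(E_b\cap E'_{b^\uparrow})\le\sum_{b'}\Pr(E'_{b'})+\Big(\sum_b\Pr(E_b)\Big)^2\le\frac{\lambda\mu}{c_{j'}}+\Big(\frac{\lambda\mu}{c_j}\Big)^2 .$$
The block containing the direction of $B$ is uniform among $D^{J-j}$ blocks, and $n/D^{J-j}=Dc_j\le c_{j'}$. So $B$ meets its set $E_b\cap E'_{b^\uparrow}$ with probability at most $\lambda\mu+2\lambda^2\mu$.

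In total, the probability that both $\mu_T^j(x)$ and $\mu_T^{j'}(x)$ exceed $\epsilon$ at some point of $B$ is at most $(5\lambda+2\lambda^2)\mu\le7\lambda^2\mu$. Multiply by $r_T$, sum over $T$ and over the pairs of types, and use (22):
$$\mathbb E\,r\Big(\bigcup_{x\in B}\mathsf A_x\Big)\le7\lambda^2J^2 .$$
Apply (2) to this union and average over $B$. By (23),
$$R_1\le7\lambda^2J^2+\Gamma(1-R_0+2\epsilon).$$
The first term does not depend on $D$, while $\Gamma=\epsilon D$. For large $D$ this gives (11). ∎
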